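# Doubly Functional Graphical Models without Gaussianity: The Price of Asynchronous Sampling

Claude

*Autonomous unpublished manuscript*

## Summary

A doubly functional graphical model records which of $p$ random curves are conditionally dependent at each time. When every curve is measured at its own random times, no two coordinates are ever seen together. Existing theory deals with this by assuming Gaussianity, which reduces conditional independence to covariances. We show that the evolving graph can be recovered without this assumption, from as little as one noisy measurement per curve, and we determine how many subjects are needed. Let the graph have maximum degree $d$, and let the curves be Hölder continuous in $q$th mean. If $q\ge d+1$, the graph can be learned at the rate of univariate smoothing whatever the value of $d$, apart from a logarithmic factor that we find exactly. If $q<d+1$, the exponent of the required sample size grows linearly in $d$ for every estimator. The results cover all sampling frequencies and locate the point at which asynchrony ceases to cost anything. The upper and lower bounds match up to constants for densities with finite cosine expansions, and in exponent for infinitely smooth densities under ordinary smooth errors.

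*Some key words:* Asynchronous sampling; Conditional independence; Functional graphical model; Hyperbolic cross; Minimax lower bound; Phase transition.

## 1. Introduction

Graphical models for $p$ random curves $X_1(\cdot),\ldots,X_p(\cdot)$ come in two kinds. A static functional graphical model has a single graph, which describes conditional dependence among entire curves (Qiao et al., 2019). The doubly functional graphical model of Qiao et al. (2020) has a graph for each time $u$. It joins $j$ and $k$ when $X_j(u)$ and $X_k(u)$ are dependent given the other $p-2$ values at that time. Those authors set out to estimate this evolving graph when each curve of each of $n$ subjects is measured, with error, at its own $T$ random times. We call such a design asynchronous.

Qiao et al. (2020) assume Gaussian curves, so that covariances determine the graph. For bounded $T$, their guarantee concerns the graph of the best linear predictors of the curves, which need not be the graph of the curves themselves. They leave the transition from sparse to dense sampling open. The smoothing of covariance functions is now well understood (Zhang & Wang, 2016; Guo et al., 2025; Yan & Yao, 2026).

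Without Gaussianity, covariances are not enough. A node with $d$ neighbours calls for the joint law of $d+1$ curves at one instant. The fraction of subjects with all these curves measured within distance $h\le 1/T$ of that instant is of order $(Th)^{d+1}$. This suggests a curse of dimensionality in the degree.

In this paper we determine when the curse is real. Suppose that $E|X_j(u)-X_j(v)|^q\lesssim|u-v|^{\alpha q}$ for each $j$. We wish to find, at all times, every edge of strength at least $\tau$, while reporting no false edge. For densities with finite cosine expansions, we prove that the necessary and sufficient number of subjects is of order

$$
\frac{\log p}{\tau^2}\Big(1+\frac1{T\tau^{1/\alpha}}\Big)\Big(1+\frac{T_*}{T}\Big)^{d},\qquad
T_*=\begin{cases}\{\log(1/\tau)\}^{1+1/\alpha},&q\ge d+1,\\[2pt] \tau^{-(d+1-q)/(\alpha qd)},&q<d+1.\end{cases}\tag{1}
$$

The first factor is the cost with fully observed curves. The second is the cost of discrete sampling, familiar from estimation of a mean curve (Cai & Yuan, 2011). The third is the price of asynchrony. Table 1 displays the resulting phases.

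*Table 1: Order of the required number of subjects, divided by $\log p$.*

| | $T\lesssim T_*$ | $T_*\lesssim T\lesssim\tau^{-1/\alpha}$ | $T\gtrsim\tau^{-1/\alpha}$ |
|---|---|---|---|
| $q\ge d+1$ | $\tau^{-2-1/\alpha}\{\log(1/\tau)\}^{d(1+1/\alpha)}/T^{d+1}$ | $\tau^{-2-1/\alpha}/T$ | $\tau^{-2}$ |
| $q<d+1$ | $\tau^{-2-(d+1)/(\alpha q)}/T^{d+1}$ | $\tau^{-2-1/\alpha}/T$ | $\tau^{-2}$ |

Three conclusions follow. First, if the increments of the individual curves are controlled in $(d+1)$th mean, the degree does not affect the exponent, even when $T=1$. No joint smoothness of the curves is assumed. Second, this moment threshold is exact. Below it, rare bursts shared by several curves defeat every estimator. In particular, the second-moment conditions customary in functional data analysis do not prevent the curse. Third, above the threshold, polylogarithmically many measurements per curve make asynchronous data as informative as synchronous data.

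Our estimator has three steps. It averages transformed measurements of each curve over nested windows, combines products of differences of these averages to estimate instantaneous joint moments, and fits the conditional density of each node. Individual curves are never reconstructed.

## 2. Methodology

### 2·1. Notation

Let $V=\{1,\ldots,p\}$ and $\mathbb N=\{0,1,\ldots\}$. For a random variable $Z$, $\|Z\|_q$ is its $L^q$ norm. For a function $g$ on a unit cube, $\|g\|$ is its Lebesgue $L^2$ norm. For a vector $l$, $|l|$ is its $\ell_1$ norm. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. Positive constants $c$ and $C$ may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when also $y\lesssim x$.

The cosine basis is $\phi_0=1$, $\phi_a(x)=\sqrt2\cos(\pi ax)$ for $a\ge1$. For $a\in\mathbb N^p$, put $\phi_a(x)=\prod_j\phi_{a_j}(x_j)$. Unless stated otherwise, $m=d+1$, with $d\ge1$ and $p\ge m$.

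### 2·2. Nonparametric doubly functional graphical models

Let $X(u)$, $u\in[0,1]$, be a jointly measurable process in $[0,1]^p$ that has a positive density at each time. Unbounded curves are treated in Theorem 3. Write $f_{A,u}$ for the marginal density of $X_A(u)$, and $g_{j,u}$ for the conditional density of $X_j(u)$ given the other coordinates. We measure edge strength through conditional mutual information:

$$
\Theta_{jk}(u)=\big[\mathcal I\{X_j(u);X_k(u)\mid X_{V\setminus\{j,k\}}(u)\}\big]^{1/2}.
$$

For a Gaussian vector, this is asymptotically $2^{-1/2}$ times the absolute partial correlation as the latter tends to zero. Define

$$
E(u)=\{(j,k):\Theta_{jk}(u)>0\},\qquad E_\tau(u)=\{(j,k):\Theta_{jk}(u)\ge\tau\}.
$$

Thus $E(u)$ is the conditional independence graph of $X(u)$. An edge whose strength varies continuously is weak near the time at which it appears. We therefore seek an estimator satisfying

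$$
E_\tau(u)\subseteq\widehat E(u)\subseteq E(u)\quad\text{for all }u\in[0,1].\tag{2}
$$

This gives exact recovery at every time at which all edges have strength at least $\tau$.

### 2·3. Estimation

For independent copies $X_1,\ldots,X_n$ of $X$, we observe the times $U_{ijt}$ and

$$
Y_{ijt}=X_{ij}(U_{ijt})+e_{ijt}\qquad(i=1,\ldots,n;\ j\in V;\ t=1,\ldots,T).
$$

The errors have a known symmetric law. With $\beta_a=E\cos(\pi ae)$, we have $E\{\phi_a(x+e)/\beta_a\}=\phi_a(x)$. The first $\lfloor n/2\rfloor$ subjects are used only to form the empirical distribution $\widehat F_j$ of the sampling times of node $j$. The steps below use the remaining subjects.

*Step* 1. Fix $u$. Let $h_l=h2^{-l}$ and $I_l=[u-h_l,u+h_l]\cap[0,1]$ for $l\in\mathbb N$. Compute

$$
\bar Y^{a}_{ijl}=\frac1{T\widehat F_j(I_l)}\sum_{t:\,U_{ijt}\in I_l}\frac{\phi_a(Y_{ijt})}{\beta_a},\qquad D^a_{ijl}=\bar Y^a_{ijl}-\bar Y^a_{ij,l-1},
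$$

where $\bar Y^a_{ijl}=0$ if $l=-1$ or $\widehat F_j(I_l)=0$.

*Step* 2. For each $a\in\{0,\ldots,K\}^p$ with at most $m$ nonzero entries, fix a set $A$ of $m$ nodes containing its support. For an index set $\Lambda\subset\mathbb N^m$, form

$$
H_i=\sum_{l\in\Lambda}\prod_{j\in A}D^{a_j}_{ijl_j}.\tag{3}
$$

Split the subjects into $b_0$ groups of nearly equal size. The median of the group means of $H_i$ is our estimator $\widehat\mu_a(u)$ of $\mu_a(u)=E\phi_a\{X(u)\}$. Set all other $\widehat\mu_a(u)$ to zero, and put $\widehat f_{A,u}=\sum_{\mathrm{supp}(a)\subseteq A}\widehat\mu_a(u)\phi_a$ for $|A|\le m$.

*Step* 3. For each $j$, minimize

$$
\int\big\{\widehat f_{S,u}(x)\,g(x)^2-2\widehat f_{S\cup\{j\},u}(x)\,g(x)\big\}\,dx\tag{4}
$$

over sets $S\subseteq V\setminus\{j\}$ of size $d$ and functions $g$ of $(x_j,x_S)$ with values in $[0,B]$. Given $S$, this is a pointwise minimization of a quadratic. Call the minimizer $\widehat g_{j,u}$. With $\Pi_kg=\int_0^1g\,dx_k$, set

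$$
\widehat E(u)=\big\{(j,k):j\ne k,\ \|\widehat g_{j,u}-\Pi_k\widehat g_{j,u}\|\wedge\|\widehat g_{k,u}-\Pi_j\widehat g_{k,u}\|>\lambda\big\}.
$$

### 2·4. Selection of tuning parameters

The choices depend on an accuracy $\epsilon\in(0,1/e]$ and on the constants $\alpha,q,B$ of Section 3.

If $q\ge m$, take $h=\{\log(1/\epsilon)\}^{-1/\alpha}$ and $\Lambda=\{l:|l|\le N\}$, where $N$ is the least positive integer with $h2^{-N}\le\epsilon^{1/\alpha}$.

If $q<m$, take $h=1$ and $N=\alpha^{-1}\log_2(1/\epsilon)$. Order the entries of $l$ as $l_{(1)}\ge\cdots\ge l_{(m)}$. Put $l_{(m+1)}=0$ and $y_k=l_{(k)}-l_{(k+1)}$, and define

$$
w(l)=\sum_{k=1}^m(k\wedge q)y_k,\qquad z(l)=\sum_{k=1}^my_k-(y_1\vee y_m),\qquad\Lambda=\{l:w(l)-\kappa z(l)\le N\}.
$$

Here $\kappa>0$ is a small constant depending only on $m$ and $q$, fixed in Lemma 1.

Steps 1–3 are run on $\lceil\epsilon^{-1/\alpha}\rceil+1$ equally spaced times, and every other time inherits the estimates at the nearest grid point. We take $\lambda=B^{-m/2}\tau/3$ and $b_0=\lceil8\log(2n_0/\delta)\rceil$, where $n_0$ is the number of pairs $(a,u)$ treated and $\delta$ is the permitted failure probability. Theorem 1 specifies $K$ and $\epsilon$.

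### 2·5. Relationship to relevant work

Non-Gaussian functional graphical models have been developed by Li & Solea (2018), Solea & Dette (2022), Kim & Li (2026) and Li et al. (2026), among others. These concern one graph for entire curves. Asynchronous measurements have been studied in regression through weighted pairs of observations (Cao et al., 2015). We know of no earlier guarantee for the instantaneous graph of general non-Gaussian curves under an asynchronous design.

The closest idea is due to Cai & Yuan (2010). They observed that smooth paths place the covariance function in a tensor product space, where it can be estimated in $L^2$ at a univariate rate up to logarithms; see also Terada & Yara (2026) and, for regression, Lin (2000). Our results go beyond this in treating joint laws of every order, in finding the moment threshold at which the phenomenon fails, and in giving matching bounds for the graph itself, including the logarithms and the dependence on $T$.

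Several ingredients are standard. The sum (3) is a hyperbolic cross construction (Smolyak, 1963), and shaping its index set to balance bias and variance is familiar from multi-index Monte Carlo (Haji-Ali et al., 2016). We also use series deconvolution (Efromovich, 1997), the median of means (Nemirovsky & Yudin, 1983), the least squares contrast for conditional densities (Brunel et al., 2007), exhaustive neighbourhood search (Bresler et al., 2013) and the mixture method for lower bounds (Tsybakov, 2009).

## 3. Theory

Fix $\alpha\in(0,1]$, $q\in(1,\infty]$, $L>0$, $B\ge2$ and a sequence $r_1\ge r_2\ge\cdots$ tending to zero.

*Condition* 1. (i) The processes $X_i$, the times $U_{ijt}$ and the errors $e_{ijt}$ are mutually independent. The time $U_{ijt}$ has an unknown distribution $F_j$ with density between $B^{-1}$ and $B$. (ii) The errors have a known, symmetric, positive density $f_e$, and every $\beta_a$ is nonzero. (iii) For some function $S_e$ with $\|S_e(e)\|_2<\infty$,
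$$\|f_e(e-s)/f_e(e)-1-sS_e(e)\|_2\le C|s|^{3/2}\qquad(|s|\le1).$$

*Condition* 2. For all $j,u,v$, we have $\|X_j(u)-X_j(v)\|_q\le L|u-v|^\alpha$.

Gaussian and Laplace errors satisfy Condition 1, and part (iii) is used only for the lower bound. The design densities need not be smooth. Condition 2 concerns one curve at a time. It holds with $(\alpha,q)=(1,2)$ if the means are Lipschitz and the covariance functions have bounded second derivatives, the smoothness assumed by Qiao et al. (2020). Small values of $q$ permit rare, rapid excursions.

*Condition* 3. For every $u$, the graph $E(u)$ has maximum degree at most $d$, and $B^{-1}\le g_{j,u}\le B$ for all $j$.

*Condition* 4. For all $u$, $K\ge1$ and $|A|\le m$, the sum of $\mu_a(u)^2$ over those $a$ with $\mathrm{supp}(a)\subseteq A$ and $\max_ja_j>K$ is at most $r_K^2$.

Interactions of every order up to $d+1$ are allowed. Condition 4 with $r_K=O(K^{-s})$ is a Sobolev condition on the marginal densities. The case $r_K=0$ for some $K$ covers densities that are products, over the cliques of the graph, of positive cosine polynomials of bounded degree.

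Let $T_*(\epsilon)$ be as in (1), with $\epsilon$ in place of $\tau$ and $m-1$ in place of $d$. Define

$$
R_m(\epsilon,T)=\frac1{\epsilon^2}\Big(1+\frac1{T\epsilon^{1/\alpha}}\Big)\Big\{1+\frac{T_*(\epsilon)}T\Big\}^{m-1},\qquad\Gamma_K=K\vee\max_{a\le K}|\beta_a|^{-1}.
$$

**Theorem 1.** *Suppose that Conditions 1–4 hold. There are constants $c,C$, depending only on $\alpha,q,d,B,L$, with the following property. Let $\tau,\delta\in(0,1)$, choose $K$ with $r_K\le c\tau$, and put $\epsilon=c\tau(K^{1/2}\Gamma_K)^{-m}$. If*
$$n\ge C\,R_m(\epsilon,T)\log\{p/(\epsilon\delta)\},$$
*then, with probability at least $1-\delta$, we have $\sup_u\max_j\|\widehat g_{j,u}-g_{j,u}\|\le\lambda$ and (2) holds.*

In particular, for fixed $\tau$ and any sequence $r_K\to0$, a number of subjects of order $\log p$ suffices even when $T=1$.

Let $n^*=n^*(\tau,T,p)$ be the least $n$ for which some estimator achieves (2) with probability at least $3/4$ under every process and design satisfying Conditions 1–4.

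**Theorem 2.** *There are constants $c,\tau_0>0$, depending only on $\alpha,q,d,L,f_e$, such that*
$$n^*\ge c\,R_m(\tau,T)\log p$$
*for all $\tau\le\tau_0$, $T\ge1$ and $p\ge m$. This holds even if $r_1=0$ and the design is known to be uniform.*

**Corollary 1.** *Let $\tau\le\tau_0$ and $p\ge m\vee\tau^{-1}$. The following statements hold with constants that do not depend on $\tau$, $T$ or $p$.*

*(i) If $r_K=0$ for some $K$, then $n^*\asymp R_m(\tau,T)\log p$, which is (1).*

*(ii) If $r_K=O(K^{-s})$ and $|\beta_a|^{-1}$ grows at most polynomially, then*
$$R_m(\tau,T)\log p\lesssim n^*\lesssim\tau^{-C'/s}R_m(\tau,T)\log p,$$
*where $C'$ does not depend on $s$. If the condition on $r_K$ holds for every $s$, the ratio of $n^*$ to (1) is $\tau^{-o(1)}$.*

*(iii) If $r_K=0$ for some $K$, but all curves of a subject share the same $T$ random times, then $n^*\asymp R_1(\tau,T)\log p$.*

Parts (i) and (iii) identify the price of asynchrony as $(1+T_*/T)^d$. We add three remarks on the setting of part (i).

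First, for bounded $T$, the weakest edges that can be found have strength of order

$$
\Big(\frac{\log p}n\Big)^{\frac\alpha{2\alpha+1}}\Big(\log\frac n{\log p}\Big)^{\frac{d(\alpha+1)}{2\alpha+1}}\quad(q\ge d+1),\qquad\Big(\frac{\log p}n\Big)^{\frac{\alpha q}{2\alpha q+d+1}}\quad(q<d+1).
$$

In the first case, let $d\ge3$ and let $p$ be polynomial in $n$. For a given neighbourhood and time, the expected number of subjects with all $d+1$ curves measured within the target resolution $\tau^{1/\alpha}$ then tends to zero. The graph is nevertheless recovered at that resolution.

Second, the processes that force the slower rate at $(\alpha,q)=(1,2)$ and $d\ge2$ have constant means and covariance functions with bounded second derivatives. Under that customary assumption alone, a sparse design needs at least of order $\tau^{-2-(d+1)/2}\log p$ subjects. With uniformly Lipschitz paths, the order is $\tau^{-3}\{\log(1/\tau)\}^{2d}\log p$.

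Third, the degree may grow. If $q=\infty$, then for each $\eta>0$ we have $n^*\le C_\eta^d\tau^{-2-1/\alpha-\eta}\log p$, with $C_\eta$ independent of $d$. The univariate exponent therefore suffices whenever $d=o\{\log(1/\tau)\}$. The last two remarks are proved in Section A·5.

Next we turn to unbounded curves. For a polynomial $s$, let $|s|_2$ be the Euclidean norm of its coefficients.

*Condition* 5. (i) The log density of $X(u)$ on $\mathbb R^p$ is a polynomial of degree at most $D_0$, with coefficients bounded by $B$, and its graph has maximum degree at most $d$. (ii) For every finite $q$, Condition 2 holds with a constant $L_q$, and $\|X_j(u)\|_q\le L_q$. (iii) Every polynomial $s$ of degree less than $D_0$ in at most $2d+1$ variables satisfies $E[s\{X(u)\}^2]\ge|s|_2^2/B$. (iv) The errors are identically distributed, and all their moments are finite and known.

Here we define the strength of $(j,k)$ as the largest absolute coefficient, in the log density, of a monomial divisible by $x_jx_k$. The case $D_0=2$ covers centred Gaussian curves with bounded degree and with the eigenvalues of their instantaneous covariance matrices bounded away from zero and infinity. The strength is then the absolute entry of the precision matrix.

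**Theorem 3.** *Suppose that Conditions 1(i) and 5 hold. Let $m=(d+1)\wedge(2D_0-2)$, and compute $R_m$ with $q=2m$. For $\tau\le1/e$, there is an estimator that achieves (2) with probability at least $1-\delta$ whenever $n\ge C\,R_m(\tau,T)\log\{p/(\tau\delta)\}$. The constant $C$ does not depend on $\tau,\delta,T$ or $p$.*

Some questions remain. Corollary 1(ii) leaves a gap for finite $s$, and we do not claim that the logarithm in Theorem 3 is optimal. Our estimators use the error law and the constants of the class, and they search over of order $p^{d+1}$ neighbourhoods. Smoothness $\alpha>1$ is not treated.

## A. Technical proofs

### A·1. The index set

Let $\Lambda_k$ be the projection of the symmetric set $\Lambda$ onto $k$ coordinates, with $\Lambda_0$ a single point. Let $l^*$ be the largest entry that occurs in $\Lambda$. Define

$$
b(l)=\prod_{j:\,l_j\ge1}h_{l_j}^\alpha\quad(q\ge m),\qquad b(l)=2^{-\alpha w(l)}\quad(q<m).
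$$

**Lemma 1.** *For the choices in Section 2·4, $h_{l^*}\ge\epsilon^{1/\alpha}/2$ and*
$$
\sum_{l\notin\Lambda}b(l)\lesssim\epsilon,\qquad\sum_{k=0}^m(Th)^{-k}\sum_{l\in\Lambda_k}2^{|l|}\lesssim\epsilon^2R_m(\epsilon,T).\tag{A1}
$$

*Proof.* Suppose first that $q\ge m$. Then $l^*=N\lesssim\log(1/\epsilon)$ and $\epsilon^{1/\alpha}/2\le h2^{-N}\le\epsilon^{1/\alpha}$. Grouping indices by their number $k$ of nonzero entries gives

$$
\sum_{l\notin\Lambda}b(l)\lesssim\sum_{k=1}^mh^{\alpha k}N^{k-1}2^{-\alpha N}\le\epsilon\sum_{k=1}^m(h^\alpha N)^{k-1}\lesssim\epsilon.
$$

For $k\ge1$, the $k$th term of the second sum in (A1) is at most a constant times
$$(Th)^{-k}N^{k-1}2^N\lesssim(T\epsilon^{1/\alpha})^{-1}\{T_*(\epsilon)/T\}^{k-1}.$$

Now let $1<q<m$, and put $\omega=w-\kappa z$. Each gap vector $y\in\mathbb N^m$ corresponds to at most $m!$ indices $l$. We use the bounds

$$
0\le z\le w,\qquad z\le y_2+\cdots+y_m,\qquad z\le y_1+\cdots+y_{m-1}.
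$$

Take $\kappa<(q\wedge2)-1$. Then $\omega\ge\sum_ky_k=l_{(1)}$, so $l^*\le N$. This proves the first claim and bounds the term $k=1$ in (A1) by $C2^N/T$.

For the first sum, write $b=2^{-\alpha\omega}2^{-\alpha\kappa z}$. On $\{y_1\ge y_m\}$ we have $z=y_2+\cdots+y_m$. Summing $2^{-\alpha\omega}$ over $y_1$ subject to $\omega>N$ gives at most $C2^{-\alpha N}=C\epsilon$. The sum of $2^{-\alpha\kappa z}$ over the other gaps is finite. On $\{y_1<y_m\}$, exchange the roles of $y_1$ and $y_m$.

For the term $k=m$, note that $|l|=\sum_iiy_i$ and that $(m/q)(i\wedge q)>i$ for $i<m$. For small $\kappa$, therefore,

$$
\frac mq\,\omega-|l|\ge\sum_{i<m}\Big\{\frac mq\big((i\wedge q)-\kappa\big)-i\Big\}y_i\ge c\sum_{i<m}y_i.
$$

Increasing $y_m$ by one increases $\omega$ by at least one. Summing first over $y_m$ subject to $\omega\le N$, and then over the other gaps, gives $\sum_{l\in\Lambda}2^{|l|}\lesssim2^{mN/q}$.

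Finally, let $1<k<m$. Any $k$ entries of $l\in\Lambda$ sum to at most

$$
\sum_i(i\wedge k)y_i\le(1\vee k/q)\,w\le(1\vee k/q)N/(1-\kappa).
$$

The function $x\mapsto1\vee x/q$ is convex and not affine on $[1,m]$. At $x=k$ it thus lies strictly below the value of its chord,
$$\gamma_k=\{(m-k)+(k-1)m/q\}/(m-1).$$
For small $\kappa$, the $k$th term is consequently at most $CT^{-k}2^{\gamma_kN}$. This is a constant times a weighted geometric mean of $T^{-1}2^N$ and $T^{-m}2^{mN/q}$. These two quantities equal $(T\epsilon^{1/\alpha})^{-1}$ and $(T\epsilon^{1/\alpha})^{-1}\{T_*(\epsilon)/T\}^{m-1}$, which proves (A1). □

### A·2. Concentration bounds for instantaneous moments

Fix $u$ and $m$ nodes, relabelled $1,\ldots,m$. In Steps 1–2, replace $\phi_{a_j}/\beta_{a_j}$ by a general function $\psi_j$. Define
$$Z_j(v)=E[\psi_j\{X_j(v)+e\}\mid X],\qquad M_j(v)=E[\psi_j\{X_j(v)+e\}^2\mid X].$$

**Lemma 2.** *Suppose that Condition 1(i) holds, that $\|M_j(v)\|_m\le1$, and that $\|Z_j(v)-Z_j(v')\|_q\le|v-v'|^\alpha$. If $q<2m$, suppose also that $|Z_j|\le1$. If $n\ge CR_m(\epsilon,T)\log\{1/(\epsilon\delta)\}$, then the estimator with $\lceil8\log(2/\delta)\rceil$ groups is within $C\epsilon$ of $\mu=E\prod_jZ_j(u)$ with probability at least $1-\delta$.*

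*Proof.* We drop the subject index. Let $\bar Z_{jl}$ be the $F_j$-average of $Z_j$ over $I_l$. Put $\bar Z_{j,-1}=0$ and $\Delta_{jl}=\bar Z_{jl}-\bar Z_{j,l-1}$. Minkowski's inequality gives

$$
\|\bar Z_{jl}\|_{2m}\le1,\qquad\|\bar Z_{jl}-Z_j(u)\|_q\le h_l^\alpha,\qquad\|\Delta_{jl}\|_q\le3h_l^\alpha\quad(l\ge1).
$$

Using boundedness when $q<2m$, we also have $\|\bar Z_{jl}-Z_j(u)\|_{2m}\le2h_l^{\alpha'}$, where $\alpha'=\alpha\{1\wedge q/(2m)\}$. Hence $\sum_l\|\Delta_{jl}\|_{2m}\le C$ and

$$
\mu=\sum_{l\in\mathbb N^m}E\prod_j\Delta_{jl_j}.
$$

We claim that $E\prod_j|\Delta_{jl_j}|\lesssim b(l)$. For $q\ge m$, this is Hölder's inequality. For $q<m$, give the node with the $k$th largest level the exponent $\theta_j=(k\wedge q)-\{(k-1)\wedge q\}$. These exponents lie in $[0,1]$, sum to $q$ and satisfy $\sum_j\theta_jl_j=w(l)$. Since $|\Delta_{jl}|\le2$,

$$
E\prod_j|\Delta_{jl_j}|\le2^mE\prod_j|\Delta_{jl_j}|^{\theta_j}\le2^m\prod_j\|\Delta_{jl_j}\|_q^{\theta_j}\lesssim2^{-\alpha w(l)}.
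$$

By Lemma 1, restricting the series for $\mu$ to $\Lambda$ changes it by $O(\epsilon)$.

We next account for the estimated design. We have $F_j(I_l)\ge h_l/B$ and $l^*\lesssim\log(1/\epsilon)$, and $nTh_{l^*}\epsilon^2$ exceeds a large multiple of $\log\{1/(\epsilon\delta)\}$. The binomial Chernoff bound and a union bound show that, with probability at least $1-\delta/2$,

$$
|F_j(I_l)/\widehat F_j(I_l)-1|\le\epsilon\,2^{-(l^*-l)/2}\qquad(j\le m;\ l\le l^*).\tag{A2}
$$

Condition on a first half-sample that satisfies (A2). Write $D_{jl}=\Delta'_{jl}+\eta_{jl}$, where $\Delta'_{jl}=E(D_{jl}\mid X)$. Since $E(\bar Y_{jl}\mid X)=\bar Z_{jl}F_j(I_l)/\widehat F_j(I_l)$, we obtain $\sum_{l\le l^*}\|\Delta'_{jl}-\Delta_{jl}\|_{2m}\lesssim\epsilon$. The data of different nodes are independent given $X$, so $EH=\sum_{l\in\Lambda}E\prod_j\Delta'_{jl_j}$. Replacing the factors one at a time and applying Hölder's inequality gives $|EH-\mu|\lesssim\epsilon$.

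It remains to bound the variance. For $l\le l'\le l^*$,

$$
|\mathrm{cov}(\bar Y_{jl},\bar Y_{jl'}\mid X)|\le\frac4T\Big\{\frac{\int_{I_{l'}}M_j\,dF_j}{F_j(I_l)F_j(I_{l'})}+|\bar Z_{jl}\bar Z_{jl'}|\Big\}.
$$

The right-hand side has $L^m$ norm at most $C/(Th_l)$. It follows that
$$\|\mathrm{cov}(\eta_{jl},\eta_{jl'}\mid X)\|_m\lesssim2^{l\wedge l'}/(Th).$$
Expand $H=\sum_{A\subseteq\{1,\ldots,m\}}H_A$, where $H_A=\sum_{l\in\Lambda}\prod_{j\in A}\eta_{jl_j}\prod_{j\notin A}\Delta'_{jl_j}$. In $H_A$, the coefficient of each product of the $\eta_{jl_j}$ is a function of $X$ bounded by $\prod_{j\notin A}\sum_{l\le l^*}|\Delta'_{jl}|$. For $|A|=k$, conditional independence and Hölder's inequality with $m$ factors give

$$
EH_A^2\lesssim(Th)^{-k}\sum_{l,l'\in\Lambda_k}2^{|l\wedge l'|}\lesssim(Th)^{-k}\sum_{l\in\Lambda_k}2^{|l|}.
$$

The last step uses $2^{|l\wedge l'|}\le(2^{|l|}+2^{|l'|})2^{-|l-l'|/2}$.

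Lemma 1 now gives $\mathrm{var}(H)\lesssim\epsilon^2R_m(\epsilon,T)$. By Chebyshev's inequality, each group mean is within $\epsilon$ of $EH$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $\delta/2$. □

### A·3. Proof of Theorem 1

The next lemma shows that marginals of order $d+1$ determine the conditional densities with an error that is linear in their own error and free of $p$. We suppress $u$.

**Lemma 3.** *Under Condition 3, if $\|\widehat f_A-f_A\|\le\omega$ for all $|A|\le m$, then $\|\widehat g_j-g_j\|\le3(B+1)B^{2d}\omega$ for all $j$.*

*Proof.* By Condition 3 and the chain rule, $B^{-|A|}\le f_A\le B^{|A|}$ for every $A$. The density is positive, so $g_j$ depends only on $x_j$ and the neighbours of $j$ (Lauritzen, 1996, Ch. 3). Thus $g_j$ is a candidate in (4), for some set $S_0$. Let $\widehat S$ be the selected set.

For a sum $\varrho$ of functions of at most $m$ variables each, write $P\varrho=E\varrho(X)$ and $\widehat P\varrho=\sum_a\widehat\mu_a\langle\varrho,\phi_a\rangle$. With $\rho_g=\int g^2dx_j-2g$, criterion (4) equals $\widehat P\rho_g$. Take $\varrho=\rho_{\widehat g_j}-\rho_{g_j}$. Then $\widehat P\varrho\le0$ and $\|\varrho\|\le2(B+1)\|\widehat g_j-g_j\|$. Also,

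$$
P\varrho=E\int(\widehat g_j-g_j)^2dx_j\ge B^{-2d}\|\widehat g_j-g_j\|^2,
$$

because the integral depends on at most $2d$ coordinates.

The coefficient $\langle\varrho,\phi_a\rangle$ vanishes unless $a$ is supported in $\widehat S\cup\{j\}$ or in $S_0\cup\{j\}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
P\varrho\le(P-\widehat P)\varrho=\sum_a(\mu_a-\widehat\mu_a)\langle\varrho,\phi_a\rangle\le\sqrt2\,\omega\|\varrho\|.
$$

Combining these bounds proves the lemma. □

*Proof of Theorem 1.* The functions $\phi_a/\beta_a$ with $a\le K$, divided by $\sqrt2(1\vee\pi L)\Gamma_K$, satisfy the assumptions of Lemma 2. Apply that lemma with $\delta/n_0$ in place of $\delta$. Since $K\le1/\epsilon$, we have $\log n_0\lesssim\log(p/\epsilon)$. With probability at least $1-\delta$, every estimated coefficient therefore has error at most $C\Gamma_K^m\epsilon$ at every grid point. Condition 2 extends this bound to all $u$. On this event,

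$$
\sup_u\max_{|A|\le m}\|\widehat f_{A,u}-f_{A,u}\|\le C(K+1)^{m/2}\Gamma_K^m\epsilon+r_K\le Cc\tau.
$$

For small $c$, Lemma 3 yields $\|\widehat g_{j,u}-g_{j,u}\|\le\lambda$ for all $j$ and $u$.

Let $\nu_{jk}=\|g_j-\Pi_kg_j\|$. Since $\Pi_k$ is an orthogonal projection, the estimated version of $\nu_{jk}$ differs from it by at most $\lambda$. If $(j,k)\notin E(u)$, then $\nu_{jk}=0$ and the edge is not selected.

The function $\Pi_kg_j$ is a conditional density for $x_j$ that does not depend on $x_k$ and is at least $B^{-1}$. Conditional mutual information is the least expected Kullback–Leibler divergence from $g_j$ to a conditional density not depending on $x_k$. Hence

$$
\Theta_{jk}^2\le E\int g_j\log\frac{g_j}{\Pi_kg_j}\,dx_j\le E\int\frac{(g_j-\Pi_kg_j)^2}{\Pi_kg_j}\,dx_j\le B^{m}\nu_{jk}^2.
$$

If $\Theta_{jk}\ge\tau$, both $\nu_{jk}$ and $\nu_{kj}$ are at least $3\lambda$, and the edge is selected. □

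### A·4. Proof of Theorem 2

We first construct two laws for a block of $m$ curves. For $|w|\le1/2$, let $Q(\cdot,w)$ be the quantile function of the density $1+w\cos(\pi x)$ on $[0,1]$. Implicit differentiation shows that $Q$ is smooth and that

$$
|\partial Q/\partial w|\le1,\qquad Q(\xi,w)=\xi-\pi^{-1}w\sin(\pi\xi)+O(w^2).
$$

Choose $k\in\{0,\ldots,m\}$ and $\varpi\in(0,1/2]$. Choose also random functions $V_1,\ldots,V_k$ and a random variable $G$, possibly dependent, with $|V_j|\le1/2$ and $|G|\le1$. Independently of these and of each other, let $\xi_1,\ldots,\xi_m$ be uniform on $[0,1]$, let $\sigma_1,\ldots,\sigma_m$ be uniform signs, and let $\zeta$ be Bernoulli with mean $\varpi$. Set

$$
X_j(u)=Q\{\xi_j,W_j(u)\},\qquad W_j=\zeta\sigma_jV_j\quad(j\le k),\qquad W_j=\sigma_j/2\quad(j>k).
$$

This defines the null law. The alternative law is obtained by multiplying the underlying probability measure by $1+\zeta G\sigma_1\cdots\sigma_m$.

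Averaging over the signs shows that $X(u)$ is uniform on $[0,1]^m$ under the null. Under the alternative, its density is

$$
1+\gamma(u)\prod_{j=1}^m\cos(\pi x_j),\qquad\gamma(u)=2^{k-m}\varpi\,E\Big\{G\prod_{j\le k}V_j(u)\Big\}.\tag{A3}
$$

All proper marginals of (A3) are uniform, and $|\gamma|\le1/2$. Conditions 3 and 4 thus hold, with $r_1=0$. For each pair in the block, the conditional mutual information equals the Kullback–Leibler divergence of (A3) from the uniform density. By Pinsker's inequality, each pair has strength at least $c|\gamma(u)|$. Fix $C_1$ such that $\gamma(1/2)\ge C_1\tau$ implies strength at least $\tau$.

The law of $(\zeta,V_1,\ldots,V_k)$ is the same under both hypotheses. The curves with $j>k$ are constant, and for $j\le k$,

$$
|X_j(u)-X_j(v)|\le\zeta|V_j(u)-V_j(v)|.\tag{A4}
$$

Let the design be uniform. Write $\chi^2$ for the chi-squared divergence of the alternative from the null, for one subject's data on the block.

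**Lemma 4.** *Suppose that $|V_j|\le a\le1/2$, that each $V_j$ vanishes outside an interval of length $2h$, and that $\nu=Ta^2h\le1$. Then*

$$
\chi^2\lesssim\varpi^2\nu^k,\qquad\chi^2\lesssim\varpi^2\big\{T^k\|E(G\,V_1\otimes\cdots\otimes V_k)\|^2+\nu^k(a+\nu)\big\}.\tag{A5}
$$

*Proof.* Reveal $\xi_j$ for $j\le k$ and $\sigma_j$ for $j>k$. This can only increase $\chi^2$, and the measurements of the nodes $j>k$ may then be discarded. As reference measure, take the null law with $W_j$ set to zero for $j\le k$. Under it, the nodes are independent and $e_{jt}=Y_{jt}-\xi_j$. The $L^2$ norms of random variables below refer to this measure.

The likelihood ratio of a fixed path $W$ at node $j$ is

$$
\mathcal L_j(W)=\prod_{t=1}^T(1+\rho_t),\qquad\rho_t=\frac{f_e(e_{jt}-s_t)}{f_e(e_{jt})}-1,\qquad s_t=Q\{\xi_j,W(U_{jt})\}-\xi_j.
$$

The null density is at least $\mathrm{pr}(\zeta=0)\ge1/2$. The alternative density minus the null density is $\varpi\mathcal D\prod_{j>k}\sigma_j$, where

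$$
\mathcal D=\bar E\Big[G\prod_{j\le k}\sigma_j\{\mathcal L_j(\sigma_jV_j)-1\}\Big].
$$

Here $\bar E$ averages over $G$, the $V_j$ and $\sigma_1,\ldots,\sigma_k$. Subtracting one from each $\mathcal L_j$ is permitted because the signs have mean zero. Thus $\chi^2\le2\varpi^2\|\mathcal D\|_2^2$.

Let $W=\pm V_j$. Given $\xi_j$, the $\rho_t$ are independent and centred, with common variance $v\lesssim a^2h$ by Condition 1(iii). The conditional second moments of $\mathcal L_j-1$ and $\mathcal L_j-1-\sum_t\rho_t$ are respectively

$$
(1+v)^T-1\lesssim\nu,\qquad(1+v)^T-1-Tv\lesssim\nu^2.
$$

Independence across nodes and Minkowski's inequality give the first bound in (A5).

For the second bound, define the linear term
$$J_j(W)=-\pi^{-1}\sin(\pi\xi_j)\sum_tW(U_{jt})S_e(e_{jt}).$$
Condition 1(iii) implies $ES_e(e)=0$. Given $\xi_j$, the difference $\sum_t\rho_t-J_j(W)$ is therefore a sum of $T$ independent centred terms, each with second moment $O(a^3h)$. Hence

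$$
\|\mathcal L_j(W)-1-J_j(W)\|_2^2\lesssim\nu(a+\nu),\qquad\|J_j(W)\|_2^2\lesssim\nu.
$$

Replacing the factors one at a time, we see that $\mathcal D$ differs from $\bar E\{G\prod_jJ_j(V_j)\}$ by a term with squared norm $O\{\nu^k(a+\nu)\}$. Finally, $E\{J_j(W)J_j(W')\}=c_0T\int WW'$ for a constant $c_0$. The squared norm of $\bar E\{G\prod_jJ_j(V_j)\}$ is thus $(c_0T)^k\|E(G\,V_1\otimes\cdots\otimes V_k)\|^2$. □

**Lemma 5.** *For $\tau\le\tau_0$ and every $T$, the block can be chosen so that Condition 2 holds, $\gamma(1/2)\ge C_1\tau$ and $\chi^2\lesssim1/R_m(\tau,T)$.*

*Proof.* Fix a smooth even function $\Psi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put $\Psi_h(u)=\Psi\{(u-1/2)/h\}$.

In the first three cases we take $G=1$ and $V_j=a\Psi_h$. By (A4), Condition 2 holds if $a\varpi^{1/q}\le ch^\alpha$. Also $\gamma(1/2)=2^{k-m}\varpi a^k$, which we set equal to $C_1\tau$. When $Ta^2h\le1$ or $k=0$, the first bound in (A5) gives $\chi^2\lesssim\tau^2(Th)^k$. We take $\tau_0$ small enough that $T_*\le\tau^{-1/\alpha}$.

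(i) Suppose that $T\ge\tau^{-1/\alpha}$. Take $k=0$ and $\varpi\asymp\tau$. Then $\chi^2\lesssim\tau^2$.

(ii) Suppose that $T_*\le T<\tau^{-1/\alpha}$. Take $k=1$, $\varpi=1/2$, $a\asymp\tau$ and $h\asymp\tau^{1/\alpha}$. Then $Ta^2h\le1$ and $\chi^2\lesssim T\tau^{2+1/\alpha}$.

(iii) Suppose that $T<T_*$ and $q<m$. Take $k=m$, $a=1/2$, $\varpi\asymp\tau$ and $h\asymp\tau^{1/(\alpha q)}$. Since $q>1$, we have $Th\le1$ for small $\tau$. Then $\chi^2\lesssim T^m\tau^{2+m/(\alpha q)}$.

(iv) Suppose that $T<T_*$ and $q\ge m$. Here many scales must contribute at once while $G$ stays bounded, and we arrange this with random phases. Take $k=m$ and $\varpi=1/2$. For an integer $M$, put $h=2^{-(2+1/\alpha)M}$ and $h_l=h2^{-l}$. With $\theta,\theta_1,\ldots,\theta_m$ independent and uniform on $[0,2\pi)$, define

$$
V_j=c_1\sum_{l=0}^Mh_l^\alpha\cos(l\theta+\theta_j)\Psi_{h_l},\qquad G=\cos(M\theta+\theta_1+\cdots+\theta_m).
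$$

The derivative of $\Psi_{h_l}$ vanishes unless $h_l/2<|u-1/2|<h_l$, and these sets are disjoint. Hence $|V_j'(u)|\le Cc_1|u-1/2|^{\alpha-1}$. For small $c_1$, every path of $V_j$ is $\alpha$-Hölder with constant $L$, so Condition 2 holds. Moreover $|V_j|\le a$, where $a\asymp h^\alpha$.

Integrating first over the $\theta_j$ and then over $\theta$ gives
$$E\Big\{G\prod_j\cos(l_j\theta+\theta_j)\Big\}=2^{-m}\,1(|l|=M).$$
With $\eta=h^m2^{-M}$, it follows that

$$
E(G\,V_1\otimes\cdots\otimes V_m)=(c_1/2)^m\eta^\alpha\sum_{|l|=M}\Psi_{h_{l_1}}\otimes\cdots\otimes\Psi_{h_{l_m}}.\tag{A6}
$$

Thus $\gamma(1/2)\asymp\eta^\alpha M^{m-1}$. The squared norm of (A6) is at most a constant times

$$
\eta^{2\alpha}\sum_{|l|=|l'|=M}\prod_jh_{l_j\vee l_j'}=\eta^{2\alpha+1}\sum_{|l|=|l'|=M}2^{-|l-l'|/2}\lesssim\eta^{2\alpha+1}M^{m-1}.
$$

Let $M$ be the largest integer with $\gamma(1/2)\ge C_1\tau$. Then $\eta^\alpha M^{m-1}\asymp\tau$ and $M\asymp\log(1/\tau)$. Since $T<T_*$, we have $Th\le1$ and so $\nu\le a$ for small $\tau$. By the choice of $h$, the remainder in (A5) satisfies
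$$\nu^m(a+\nu)\lesssim T^mh^{m(2\alpha+1)}h^\alpha=T^m\eta^{2\alpha+1}.$$
Consequently,

$$
\chi^2\lesssim T^m\eta^{2\alpha+1}M^{m-1}\asymp T^m\tau^{2+1/\alpha}\{\log(1/\tau)\}^{-(m-1)(1+1/\alpha)}.
$$

In each of the four cases, the bound is of order $1/R_m(\tau,T)$. □

*Proof of Theorem 2.* Form $p'=\lfloor p/m\rfloor$ independent blocks, and let any remaining curves be independent uniform constants. Under $P_0$, all blocks follow the null law. Under $P_b$ $(b=1,\ldots,p')$, block $b$ alone follows the alternative law of Lemma 5. Let $\bar P$ be the average of the laws of the full sample under $P_1,\ldots,P_{p'}$.

The likelihood ratios of different blocks are independent under $P_0$. The chi-squared divergence of $\bar P$ from $P_0$ is therefore $\{(1+\chi^2)^n-1\}/p'$. If $n\chi^2\le\log(1+p'/4)$, this divergence is at most $1/4$, and the total variation distance is at most $1/4$.

An estimator that achieves (2) with probability $3/4$ gives the event $\{\widehat E(1/2)=\emptyset\}$ probability at least $3/4$ under $P_0$ and at most $1/4$ under $\bar P$. This is a contradiction. Hence $n^*>\log(1+p'/4)/\chi^2\gtrsim R_m(\tau,T)\log p$. □

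### A·5. Proofs of Corollary 1 and the remarks

For $\epsilon\le\tau\le1/e$, we have $\log(1/\epsilon)/\log(1/\tau)\le\tau/\epsilon$. It follows that $R_m(\epsilon,T)\le(\tau/\epsilon)^{C}R_m(\tau,T)$, with $C$ depending only on $\alpha$ and $m$.

For part (i), apply Theorem 1 with fixed $K$, so that $\epsilon\asymp\tau$. For part (ii), take $K\asymp\tau^{-1/s}$, so that $\tau/\epsilon$ is at most a constant times a fixed power of $K$. In both cases $\log(p/\epsilon)\lesssim\log p$. Theorem 2 supplies the lower bounds.

For part (iii), the product $\prod_j\psi_j(Y_{ijt})$ is now observed at a single time $v$ and has conditional mean $\prod_jZ_j(v)$. This process is bounded and $\alpha$-Hölder in $L^q$. The proof of Lemma 2 applies to it with $m=1$, and the rest of the proof of Theorem 1 is unchanged. For the lower bound, use case (i) of Lemma 5 when $T\ge\tau^{-1/\alpha}$ and the construction in case (ii) otherwise. Each has at most one nonconstant curve per block. Given the shared times, the blocks are independent, and the proof of Lemma 4 can be applied conditionally.

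In case (i), the conditional divergence does not depend on the times, and the proof of Theorem 2 goes through as before. In case (ii), a subject with $t_i$ times in the support of $\Psi_h$ has conditional divergence at most $\exp(Ca^2t_i)-1$. By Markov's inequality, $\sum_it_i\le16nTh$ with probability at least $7/8$. On that event, the conditional total variation distance between $\bar P$ and $P_0$ is at most $1/4$ if $nTa^2h\le c\log p$. The unconditional distance is then at most $3/8<1/2$, which proves part (iii).

For the second remark, take case (iii) of Lemma 5 with $(\alpha,q)=(1,2)$. The means equal $1/2$. Each covariance function is a constant plus $\varpi$ times a fixed smooth function of $\{\Psi_h(u),\Psi_h(v)\}$. Since $\varpi\asymp h^2$, its second derivatives are bounded.

For the third remark, let $q=\infty$ and $0<\eta<\alpha$. Take $h=1$ and $\Lambda=\{l:|l|\le N\}$, with $N=\lceil\log_2(1/\epsilon)/(\alpha-\eta)\rceil$. Since $\sum_{l\in\mathbb N^m}2^{-\eta|l|}\le C_\eta^m$, the two sums in (A1) are at most $C_\eta^m\epsilon$ and $C_\eta^m2^{(1+\eta)N}$. For fixed $K$, every other constant in Sections A·2 and A·3 is at most $C^m$. We may therefore take $\epsilon=C_\eta^{-m}\tau$, and
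$$n\ge C_\eta^m\epsilon^{-2-(1+\eta)/(\alpha-\eta)}\log(p/\epsilon)$$
suffices. Renaming $\eta$ gives the claim. □

### A·6. Proof of Theorem 3

For each integer $a\ge0$, the moments of $e$ determine a polynomial $\psi_a$ with $E\psi_a(x+e)=x^a$, by solving a triangular linear system. By Condition 5 and Hölder's inequality, the $\psi_a$ with $a\le2D_0-2$ satisfy the assumptions of Lemma 2 with $q=2m$, after division by a constant.

Use the grid and the union bound of Section A·3, with $\epsilon=c\tau$. With probability at least $1-\delta$, every moment of $X(u)$ of degree at most $2D_0-2$ in at most $m$ variables is estimated within $C\epsilon$, at all $u$. Let $\widehat P$ replace each monomial by its estimated moment.

We replace Step 3 by score matching (Hyvärinen, 2005; Lin et al., 2016). Let $s_j$ be the derivative of the log density with respect to $x_j$. It belongs to the compact set of polynomials of degree less than $D_0$, in $x_j$ and at most $d$ other variables, with coefficients bounded by $D_0B$. Let $\widehat s_j$ minimize $\widehat P\rho_s$ over this set, where $\rho_s=s^2+2\,\partial s/\partial x_j$. Each monomial of $\rho_s$ involves at most $m$ variables.

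All moments are finite, so integration by parts gives $P\rho_s-P\rho_{s_j}=P(s-s_j)^2$. The polynomial $\rho_{\widehat s_j}-\rho_{s_j}$ has boundedly many nonzero coefficients, each of size $O(|\widehat s_j-s_j|_2)$. By Condition 5(iii),

$$
B^{-1}|\widehat s_j-s_j|_2^2\le(P-\widehat P)(\rho_{\widehat s_j}-\rho_{s_j})\le C\epsilon|\widehat s_j-s_j|_2.
$$

Thus $|\widehat s_j-s_j|_2\le\tau/3$ for small $c$.

Select $(j,k)$ when some monomial of $\widehat s_j$ containing $x_k$ has absolute coefficient greater than $\tau/2$. If $(j,k)\notin E(u)$, then $s_j$ has no monomial containing $x_k$. If $(j,k)$ has strength at least $\tau$, it has one with absolute coefficient at least $\tau$. This proves (2). □
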